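# One-Shot Coresets for $k$-Clustering: The Price Is $\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot coreset is a single weighted subset of $n$ data points that preserves the $k$-clustering cost of every set of centers for every power $p\in[1,p_{max}]$. Bachem, Lucic and Lattanzi constructed such summaries at the expense of a factor $\log n$ over their coresets for one power. Is this factor necessary? We show that, for every fixed $p_{max}>1$, the right factor is $\sqrt{\log n}$. In general metric spaces, the optimal size for the range from $k$-Median to $k$-Means is $\Theta(k\varepsilon^{-2}\log^{3/2}n)$. In Euclidean spaces, the optimal size is $\sqrt{\log n}$ times the optimal size for the single power $p_{max}$, up to factors polylogarithmic in $k/\varepsilon$.

## 1 Introduction

A coreset replaces a large data set by a small weighted subset on which every candidate clustering has almost its true cost. When the objective is the sum of the $p$-th powers of the distances to $k$ centers, and $p$ is known in advance, the optimal coreset size is by now understood up to logarithmic factors [6, 11, 12].

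The power $p$ is, however, a modeling choice that one may wish to make after the data has been summarized. For this purpose, Bachem, Lucic and Lattanzi [2] introduced *one-shot coresets*, which are valid for all $p\in[1,p_{max}]$ at once. For constant $p_{max}$, their coresets have size $\mathcal O(k^2\varepsilon^{-2}\log^2 n)$ in general metric spaces and roughly $k^2d\,\varepsilon^{-2}\log n$ in $\mathbb R^d$.

Their construction adds up sampling distributions for $\Theta(\log n)$ values of $p$, and they show that their interpolation between neighboring values is essentially tight. Substituting newer coresets for a fixed power would therefore leave the factor $\log n$ in place. How much does a guarantee for all powers really cost?

**Our contributions.** For every fixed $p_{max}=P>1$, we

1. decompose any data set into $\mathcal O(\sqrt{\log n})$ blocks, each of which can be summarized for all powers with about as many samples as are needed for one power,

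2. obtain one-shot coresets of size $\mathcal O(k\varepsilon^{-2}\log^{3/2}n)$ in metric spaces if $P\le2$, with an additional factor $\min\{\varepsilon^{2-P},k^{1-2/P}\}$ if $P>2$,

3. obtain one-shot coresets of size $\mathcal O\big(k\varepsilon^{-2}\min\{\varepsilon^{-P},k^{P/(P+2)}\}\log^5(k/\varepsilon)\sqrt{\log n}\big)$ in Euclidean spaces of any dimension, and

4. prove lower bounds that match up to a constant in metric spaces with $P\le 2$, and up to factors polylogarithmic in $k/\varepsilon$ in the other two cases.

## 2 Background and Related Work

**$k$-clustering problem.** Let $\mathcal X$ be a data set of $n$ points, possibly with repetitions, in a space with metric $\mathrm d$. A *query* is a non-empty set $Q$ of at most $k$ centers. The centers are data points in the metric problem and arbitrary points of $\mathbb R^d$ in the Euclidean problem. For $\mathcal X$, and for a subset $\mathcal C$ with non-negative weights $w$, we write

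$$\phi^p_{\mathcal X}(Q)=\sum_{x\in\mathcal X}\mathrm d(x,Q)^p,\qquad \phi^p_{\mathcal C}(Q)=\sum_{x\in\mathcal C}w(x)\,\mathrm d(x,Q)^p .$$

We omit the factor $1/n$ used in [2], which only rescales the weights.

Throughout, $k\ge2$, $\varepsilon,\delta,\eta\in(0,\frac12]$, and logarithms are natural. The power $P=p_{max}>1$ is fixed. The constants $c,C$ and those hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on $P$, and we do not track this dependence. We assume that $n\ge k/\varepsilon$ and that $\mathcal X$ has more than $2k$ distinct points, since otherwise $\mathcal X$ is its own small summary. Our bounds involve

$$\Gamma=\begin{cases}1&\text{if }P\le2,\\ \min\{\varepsilon^{2-P},k^{1-2/P}\}&\text{if }P>2,\end{cases}\qquad H=\min\{\varepsilon^{-P},\,k^{P/(P+2)},\,d\,\Gamma\},$$

which satisfy $1\le\Gamma\le H\le k$.

**$D^p$-sampling.** This procedure [1] picks a first center uniformly from $\mathcal X$. Each further center is drawn with probability proportional to the $p$-th power of its distance to the centers chosen so far. Wei [16, Corollary 1] shows that, in any metric space, $2k$ centers chosen in this way have expected cost at most $3\cdot4^p$ times the optimal cost with $k$ centers.

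**Coresets for a fixed power.** For the single power $P$, metric coresets of size $\Gamma k\varepsilon^{-2}\log n$ are known, up to logarithmic factors in $k/\varepsilon$ [8, 9, 11], and $\Omega(k\varepsilon^{-2}\log n)$ points are necessary [6]. In Euclidean spaces of unrestricted dimension, the optimal size is $k\varepsilon^{-2}\min\{\varepsilon^{-P},k^{P/(P+2)}\}$ up to such factors. The upper bounds are from [6, 7, 12] and the lower bounds from [11, 12].

Section 3 builds on this work. Subtracting the cost of a nearby center goes back to [9]. Treating far clusters by their weight, chaining, and trading variance against net size come from [6, 7, 8, 12]. Bansal et al. [4] carried out such an analysis for sensitivity sampling. What we add in Section 3 is uniformity in $p$.

**Simultaneous guarantees.** Braverman et al. [5] give coresets of size $\mathcal O_{\varepsilon,d}(k^2\log^2n)$ in $\mathbb R^d$ for all ordered weighted objectives at once. The closest precedent for our square root is due to Golovin et al. [10]: one solution with $\mathcal O(k\sqrt{\log n})$ centers is within a constant of the best $k$-clustering in all $\ell_p$ norms. That result bounds the cost of one solution, whereas a coreset has to preserve the cost of all of them.

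We also use the interpolation idea of [2] in the following form. Let $Q$ be a query, $R=\max_{x}\mathrm d(x,Q)$ and $1\le a\le a'$. Then

$$R^{-a'}\phi^{a'}_{\mathcal X}(Q)\le R^{-a}\phi^{a}_{\mathcal X}(Q)\le n^{a'-a}R^{-a'}\phi^{a'}_{\mathcal X}(Q).\tag{1}$$

Indeed, rescale so that $R=1$. The first inequality holds term by term. The second follows from Hölder's inequality $\phi^a_{\mathcal X}\le n^{1-a/a'}(\phi_{\mathcal X}^{a'})^{a/a'}$ and from $\phi_{\mathcal X}^{a'}\ge1$.

## 3 Coresets for a Single Block

We first consider a part of the data that comes with $\mathcal O(k)$ clusters and a sampling distribution, and we allow an additive error. Section 4 chooses the parts so that the additive errors have a small sum.

**Definition 1** (Block). *A block is a set $G\subseteq\mathcal X$ together with a partition into at most $5k$ clusters, an anchor point for each cluster, and a probability distribution $q$ on $G$. Writing $G_x$ for the cluster of $x$ and $b_x$ for its anchor, we require $q(x)\ge 1/(10k|G_x|)$. The slack of the block at power $p$ is*

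$$\Lambda_p(G)=\max_{x\in G}\frac{\mathrm d(x,b_x)^p}{q(x)}.$$

### 3.1 Sampling algorithm

---

**Algorithm 1** BLOCK SAMPLING

**Require:** block $G$, $m$

1. Draw $x_1,\dots,x_m$ independently from $q$.
2. **Return** the set $\mathcal C$ of these points, where $x_i$ has weight $1/(mq(x_i))$.

---

Our goal is the guarantee

$$|\phi^p_{\mathcal C}(Q)-\phi^p_G(Q)|\le \mathcal O(\varepsilon)\big(\phi^p_G(Q)+\Lambda_p(G)\big).\tag{2}$$

For $p\in[1,P]$ and a query $Q$, let $N=\Lambda_p(G)+\sum_{x\in G}\mathrm d(b_x,Q)^p$. If $N=0$, both costs vanish, so we only consider pairs $(p,Q)$ with $N>0$. We measure distances at $x$ in the unit $\tau_x=(Nq(x))^{1/p}$ and set

$$y_x=\frac{\mathrm d(x,Q)}{\tau_x},\qquad z_x=\frac{\mathrm d(b_x,Q)}{\tau_x},\qquad r_x=\frac{\mathrm d(x,b_x)}{\tau_x}.$$

Then $|y_x-z_x|\le r_x\le1$, and hence

$$|y_x^p-z_x^p|\le p\,r_x(1+z_x)^{p-1}.\tag{3}$$

Let $\mathbb E$ denote the mean under $q$ and $\hat{\mathbb E}$ the average over $x_1,\dots,x_m$. The definition of $N$ and the lower bound on $q$ give

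$$\mathbb E z^p\le1,\qquad \sum_{x\in S}z_x^p\le10k\quad\text{if $S$ contains at most one point per cluster.}\tag{4}$$

In particular $z_x\le(10k)^{1/p}$, so that

$$(1+z_x)^{p-2}=\mathcal O(\Gamma)\quad\text{whenever } z_x\le1/\varepsilon.\tag{5}$$

The function to be estimated is

$$f(x)=f_{p,Q}(x)=(y_x^p-z_x^p)\,\mathbf 1[z_x\le1/\varepsilon].$$

Let $\mathcal E$ be the event that the weight of every cluster in $\mathcal C$ is within a factor $1\pm\varepsilon$ of its size.

**Lemma 1.**

*(a) We have $|f(x)|=\mathcal O(\Gamma/\varepsilon)$ and $f(x)^2=\mathcal O(\Gamma(1+z_x^p))$. In particular, $\mathbb Ef^2=\mathcal O(\Gamma)$.*

*(b) If $m\ge Ck\varepsilon^{-2}\log(k/\eta)$, then $\mathcal E$ fails with probability at most $\eta$.*

*(c) On $\mathcal E$, every pair $(p,Q)$ satisfies $\hat{\mathbb E}z^p\le2$, and it satisfies (2) if $|\hat{\mathbb E}f-\mathbb Ef|\le\varepsilon$.*

*Proof.* Part (a) follows from (3), (4) and (5).

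The weight of a cluster divided by its size is an average of $m$ independent variables in $[0,10k]$ with mean one. A Chernoff bound and a union bound give (b).

For (c), note that $\phi^p_{\mathcal C}(Q)=N\hat{\mathbb E}y^p$ and $\phi^p_G(Q)=N\mathbb Ey^p$. By (3), we have $y_x^p=z_x^p+f(x)\pm\mathcal O(\varepsilon)z_x^p$. The quantity $N\hat{\mathbb E}z^p$ is the sum, over the anchors $b$, of $\mathrm d(b,Q)^p$ times the weight of the cluster of $b$. On $\mathcal E$ we thus have $\hat{\mathbb E}z^p=(1\pm\varepsilon)\mathbb Ez^p\le 2$, and the error is at most $N(|\hat{\mathbb E}f-\mathbb Ef|+\mathcal O(\varepsilon))$. Finally, $\sum_{x\in G}\mathrm d(x,b_x)^p\le\Lambda_p(G)$, so the triangle inequality gives $N\le2^p(\phi^p_G(Q)+\Lambda_p(G))$. $\square$

### 3.2 Sample size for general metric spaces

**Lemma 2.** *Let $\Pi'\subset[1,P]$ be finite and let $m\ge Ck\varepsilon^{-2}(\Gamma\log n+\log(|\Pi'|/\eta))$. With probability at least $1-\eta$, (2) holds for all $p\in\Pi'$ and all queries $Q\subseteq\mathcal X$.*

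*Proof.* By Lemma 1(a) and Bernstein's inequality, a fixed pair $(p,Q)$ has $|\hat{\mathbb E}f-\mathbb Ef|>\varepsilon$ with probability at most $2\exp(-cm\varepsilon^2/\Gamma)$. There are at most $n^k|\Pi'|$ pairs. Since $\Gamma\le k$, the probability that one of them fails is at most $\eta/2$. Parts (b) and (c) of Lemma 1 complete the proof. $\square$

### 3.3 Sample size for Euclidean spaces

**Lemma 3.** *Let $G$ be a block in $\mathbb R^d$ and let $m=\lceil Ck\varepsilon^{-2}(H\log^5(k/\varepsilon)+\log(1/\eta))\rceil$ for a sufficiently large $C$. With probability at least $1-\eta$, (2) holds for all $p\in[1,P]$ and all queries $Q\subset\mathbb R^d$.*

The proof is in Appendix A. The sample size does not depend on $n$, although the guarantee covers the whole interval of powers.

## 4 One-shot Coresets of Optimal Size

We use the notion of [2], with the usual requirement that the summary is a subset of the data.

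**Definition 2** (One-shot coreset). *A weighted set $\mathcal C\subseteq\mathcal X$ is a one-shot $\varepsilon$-coreset if $|\phi^p_{\mathcal C}(Q)-\phi^p_{\mathcal X}(Q)|\le\varepsilon\phi^p_{\mathcal X}(Q)$ for all queries $Q$ and all $p\in[1,P]$. Its size is its number of distinct points.*

### 4.1 Coreset construction algorithm

Algorithm 2 merges all powers into one loss $\psi$, the upper envelope of suitably normalized monomials. It then gives each point a radius at which this loss balances the number of nearby points. These are radii in the style of Mettu and Plaxton [13], in the ball-counting form of Bădoiu et al. [3], and the anchors are chosen by a greedy rule as in [13].

The saving comes from convexity. As a function of $\log t$, the function $\log\psi(t)$ is convex, has slopes in $[1,P]$, and matters only on an interval of length $\mathcal O(\log n)$. Such a function is linear up to an additive constant on each of $\mathcal O(\sqrt{\log n})$ pieces, and these pieces define the blocks.

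We write $B(x,r)$ for the data points within distance $r$ of $x$, counted with multiplicity.

---

**Algorithm 2** ONE-SHOT CORESETS FROM BLOCKS

**Require:** data set $\mathcal X$, $k$, $P$, $\delta$, $m$

1. Let $\Pi\subset[1,P]$ be a grid of $\mathcal O(\log n)$ powers that contains $1$ and $P$ and has gaps at most $1/\log n$.
2. For each $a\in\Pi$, let $A_a$ be the best of $\lceil\log_2(2|\Pi|/\delta)\rceil$ runs of $D^a$-sampling with $2k$ centers. Set $U_a=\phi^a_{\mathcal X}(A_a)$ and $A=\bigcup_aA_a$.
3. Define $\psi(t)=k\max_{a\in\Pi}t^a/U_a$, and let $\pi(t)$ be the largest maximizer.
4. For $v\in A$, set $\rho_v=\min\{r>0:\psi(r)\,|B(v,r)|\ge1\}$.
5. For $x\in\mathcal X$, set $t_x=\min_{v\in A}\max\{\mathrm d(x,v),\rho_v\}$.
6. Partition $\mathcal X$ into sets $G$ according to the label $\big(\lfloor\log t_x/\sqrt{\log n}\rfloor,\ \lfloor\pi(t_x)\sqrt{\log n}\rfloor\big)$.
7. Scan each $G$ in order of non-decreasing $t_x$. If an existing anchor of $G$ lies within distance $6t_x$ of $x$, let $b_x$ be such an anchor. Otherwise make $x$ an anchor and set $b_x=x$.
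8. Let $K_G$ be the number of anchors of $G$ and let $\Psi_G=\sum_{x\in G}\psi(t_x)$. For $x\in G$, set $q(x)=\frac{\psi(t_x)}{2\Psi_G}+\frac1{2K_G|G_x|}$.
9. **Return** the union of the outputs of Algorithm 1 on all sets $G$, with $m$ samples each.

---

Each $\rho_v$ can be found in linear time by repeated median selection. Apart from drawing the final samples, the algorithm therefore uses $\mathcal O(nk\log n\log(\log n/\delta))$ distance evaluations and arithmetic operations.

**Theorem 1** (Metric one-shot coresets). *For $m=\lceil Ck\varepsilon^{-2}(\Gamma\log n+\log\frac1\delta)\rceil$, Algorithm 2 returns, with probability at least $1-\delta$, a one-shot $\varepsilon$-coreset of size*

$$\mathcal O\left(\frac{k\sqrt{\log n}}{\varepsilon^2}\Big(\Gamma\log n+\log\frac1\delta\Big)\right).$$

For constant $\delta$, this improves Theorem 3 of [2] by a factor $k\sqrt{\log n}$ if $P\le2$, and by at least $k^{2/P}\sqrt{\log n}$ otherwise.

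**Theorem 2** (Euclidean one-shot coresets). *Every data set of $n$ points in $\mathbb R^d$ has a one-shot $\varepsilon$-coreset of size*

$$\mathcal O\left(\frac{kH\sqrt{\log n}}{\varepsilon^2}\log^5\frac k\varepsilon\right).$$

*Moreover, for $m=\lceil Ck\varepsilon^{-2}(H\log^5\frac k\varepsilon+\log\frac{\log n}\delta)\rceil$, Algorithm 2 returns a one-shot $\varepsilon$-coreset of size $\mathcal O(m\sqrt{\log n})$ with probability at least $1-\delta$.*

In contrast to Theorem 4 of [2], the size is bounded independently of $d$ and is subquadratic in $k$. The next theorem shows that the dependence on $n$ is optimal in both settings.

**Theorem 3** (Lower bounds). *There is a constant $c>0$ such that the following holds for all $k\ge2$, $\varepsilon\le c$ and $n\ge(k/\varepsilon)^{1/c}$.*

*(a) There is a metric data set of $n$ points for which every one-shot $\varepsilon$-coreset has size*

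$$\Omega\left(\frac{\Gamma}{\log(e\Gamma)}\cdot\frac{k\log^{3/2}n}{\varepsilon^2}\right).$$

*(b) For some $d$, there is a data set of $n$ points in $\mathbb R^d$ for which every one-shot $\varepsilon$-coreset has size*

$$\Omega\left(\frac{k\min\{\varepsilon^{-P},k^{P/(P+2)}\}\sqrt{\log n}}{\varepsilon^2\log^{2P+6}(1/\varepsilon)}\right).$$

The proof is in Appendix B. For $1<P\le2$ and in this range of parameters, Theorems 1 and 3 determine the optimal metric size as $\Theta(k\varepsilon^{-2}\log^{3/2}n)$.

### 4.2 Analysis

We show that Algorithm 2 produces few sets $G$, that each of them is a block, and that their total slack is small for every power. The function $\psi$ is continuous and increases from $0$ to $\infty$, so all radii are well defined and positive. We start by bounding them.

**Lemma 4.** *For every $a\in\Pi$, we have $\sum_{x\in\mathcal X}t_x^a\le3U_a$. For every $x\in\mathcal X$, we have $|B(x,2t_x)|\ge1/\psi(t_x)$.*

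*Proof.* If $v$ is the center of $A_a$ closest to $x$, then

$$t_x^a\le\mathrm d(x,v)^a+\rho_v^a\,\mathbf 1[\mathrm d(x,v)<\rho_v].$$

By the minimality of $\rho_v$ and the continuity of $\psi$, at most $1/\psi(\rho_v)$ points are at distance less than $\rho_v$ from $v$. Since $\rho_v^a/\psi(\rho_v)\le U_a/k$ and $|A_a|\le2k$, summing over $x$ proves the first claim.

If $v$ attains the minimum in the definition of $t_x$, then $B(x,2t_x)$ contains $B(v,\rho_v)$. The latter has at least $1/\psi(\rho_v)\ge1/\psi(t_x)$ points. $\square$

**Lemma 5.** *Algorithm 2 produces $\mathcal O(\sqrt{\log n})$ sets $G$, and the radii of different sets lie in disjoint intervals. Each $G$ is a block and satisfies $\Psi_G\le3ek$.*

*Proof.* The function $s\mapsto\log\psi(e^s)$ is convex with right derivative $\pi(e^s)\in[1,P]$. Both coordinates of the label are therefore non-decreasing in $t_x$. Hence each label corresponds to an interval of radii, and the number of labels is at most the sum of the numbers of values taken by the two coordinates.

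The second coordinate takes $\mathcal O(\sqrt{\log n})$ values. By Lemma 4, $1/n\le\psi(t_x)\le3k$. Since all slopes are at least one, the numbers $\log t_x$ lie in an interval of length $\log(3kn)$. The first coordinate thus also takes $\mathcal O(\sqrt{\log n})$ values.

Fix a set $G$. Let $t$ be the radius of one of its points and let $a=\pi(t)$. For $x\in G$ and $a'=\pi(t_x)$, equality of the labels gives $|a'-a|\cdot|\log(t_x/t)|\le1$. Consequently,

$$\psi(t_x)=\Big(\frac{t_x}t\Big)^{a'}\frac{kt^{a'}}{U_{a'}}\le\Big(\frac{t_x}t\Big)^{a'}\frac{kt^{a}}{U_{a}}=\Big(\frac{t_x}t\Big)^{a'-a}\frac{kt_x^{a}}{U_a}\le\frac{ek\,t_x^a}{U_a}.\tag{6}$$

Summing over $G$ and applying Lemma 4 yields $\Psi_G\le3ek$.

Two anchors $b,b'$ of $G$ are at distance more than $6\max\{t_b,t_{b'}\}$, so the balls $B(b,3t_b)$ are disjoint. At most $2k$ of them contain a center of $A_a$. For every other anchor $b$, all points of $B(b,2t_b)$ are at distance at least $t_b$ from $A_a$. By Lemma 4 and (6), they contribute at least $t_b^a/\psi(t_b)\ge U_a/(ek)$ to $\phi^a_{\mathcal X}(A_a)=U_a$. There are thus at most $ek$ such anchors. Hence $K_G\le5k$ and $q(x)\ge1/(10k|G_x|)$. $\square$

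Bounding the slack of each block separately would lose a factor equal to the number of blocks. The next lemma avoids this loss.

**Lemma 6.** *With probability at least $1-\delta/2$, we have $\sum_G\Lambda_p(G)=\mathcal O(\phi^p_{\mathcal X}(Q))$ for all $p\in[1,P]$ and all queries $Q$.*

*Proof.* By the guarantee for $D^a$-sampling, Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $U_a\le6\cdot4^a\phi^a_{\mathcal X}(Q)$ for all $a\in\Pi$ and all $Q$. Assume this event.

Fix $a\in\Pi$ and let $g(t)=t^a/\psi(t)$. Since $\mathrm d(x,b_x)\le6t_x$ and $q(x)\ge\psi(t_x)/(2\Psi_G)$,

$$\Lambda_a(G)\le2\cdot6^a\,\Psi_G\max_{x\in G}g(t_x).$$

The function $\log g$ is concave in $\log t$, so $g$ is unimodal. Its values lie in $[0,U_a/k]$, and its total variation is therefore at most $2U_a/k$. Because the blocks occupy disjoint intervals of radii, Lemmas 4 and 5 give

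$$\begin{aligned}\sum_G\Psi_G\max_{x\in G}g(t_x)&\le\sum_G\Psi_G\min_{x\in G}g(t_x)+3ek\sum_G\Big(\max_{x\in G}g(t_x)-\min_{x\in G}g(t_x)\Big)\\&\le\sum_{x\in\mathcal X}t_x^a+6eU_a\le20U_a .\end{aligned}$$

This proves the claim for $p\in\Pi$.

Now let $p=(1-\theta)a+\theta a'$ lie between neighboring grid points. Then $\Lambda_p(G)\le\Lambda_a(G)^{1-\theta}\Lambda_{a'}(G)^\theta$, and Hölder's inequality yields

$$\sum_G\Lambda_p(G)=\mathcal O\big(\phi^a_{\mathcal X}(Q)^{1-\theta}\phi^{a'}_{\mathcal X}(Q)^\theta\big).$$

By (1), the product on the right is at most $e\,\phi^p_{\mathcal X}(Q)$. $\square$

*Proof of Theorem 1.* Let $\Pi'\subset[1,P]$ be a grid that contains $1$ and $P$ and has gaps at most $\varepsilon/\log n$. As $n\ge1/\varepsilon$, we may take $|\Pi'|=\mathcal O(n^2)$. Condition on the blocks and apply Lemma 2 to each of them with $\eta=\delta/(2n)$. Summing (2) over the blocks and using Lemma 6, we obtain with probability at least $1-\delta$ that

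$$\phi^p_{\mathcal C}(Q)=(1\pm\mathcal O(\varepsilon))\,\phi^p_{\mathcal X}(Q)\tag{7}$$

for all $p\in\Pi'$ and all queries $Q$.

With $R$ as in (1), both $R^{-p}\phi^p_{\mathcal C}(Q)$ and $R^{-p}\phi^p_{\mathcal X}(Q)$ are non-increasing in $p$. The latter changes by a factor of at most $e^\varepsilon$ between neighboring points of $\Pi'$. Hence (7) extends to all $p\in[1,P]$. Rescaling $\varepsilon$ by a constant proves the coreset property, and Lemma 5 gives the size. $\square$

*Proof of Theorem 2.* Let $J=\mathcal O(\sqrt{\log n})$ be the number of blocks. For the algorithmic claim, apply Lemma 3 to each block with $\eta=\delta/(2J)$. Summing (2) and using Lemma 6 gives (7) for all $p\in[1,P]$, and we rescale $\varepsilon$ as before.

For the existence claim, fix blocks that satisfy the conclusion of Lemma 6. By Lemma 3 with $\eta=1/2$, each block has a sample of size $\mathcal O(kH\varepsilon^{-2}\log^5(k/\varepsilon))$ that satisfies (2) for all $p$ and $Q$. The union of one such sample per block satisfies (7). $\square$

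## 5 Conclusion

A coreset for a whole interval of powers costs a factor $\sqrt{\log n}$ more than a coreset for the largest of them, up to factors polylogarithmic in $k/\varepsilon$. For metric spaces and $1<p_{max}\le2$, our bounds match up to a constant. It remains open to remove the logarithmic gaps in the other cases, to find the optimal size in fixed dimension, and to determine the dependence on $p_{max}$ when it grows with $n$.

## A Proof of Lemma 3

We use three standard facts. Let $\xi_1,\dots,\xi_m$ be independent uniform signs. For a class $\mathcal F$ of functions on $G$, let $W=\sup_{f\in\mathcal F}|\frac1m\sum_i\xi_if(x_i)|$.

**Symmetrization** [14, Section II.3]. If all $f\in\mathcal F$ have variance at most $m\varepsilon^2/8$, then

$$\mathbb P\Big[\sup_f|\hat{\mathbb E}f-\mathbb Ef|>\varepsilon\Big]\le4\,\mathbb P[W>\varepsilon/4].$$

**Dudley's inequality** ([15, Theorem 8.1.6], applied to a net). Fix the sample. Let $\mathcal N(\beta)$ be the covering number of $\mathcal F$ in the norm $\|f\|=(\hat{\mathbb E}f^2)^{1/2}$, and suppose that $\|f\|\le D$ on $\mathcal F$. For any $\beta_0\in(0,D]$, with probability at least $1-\eta$ over the signs,

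$$W=\mathcal O\Big(\beta_0+\frac1{\sqrt m}\int_{\beta_0}^D\sqrt{\log\mathcal N(\beta)}\,d\beta+D\sqrt{\frac{\log(1/\eta)}m}\Big).$$

**Sign patterns.** Any $T$ affine functions on $\mathbb R^s$ have at most $(2T+1)^s$ sign patterns.

We first discretize the distances to a query. The greedy step in the proof is the perceptron argument for covering linear classes; see [17].

**Lemma 7.** *Let $x_1,\dots,x_s\in\mathbb R^d$ and $\tau_1,\dots,\tau_s>0$. Suppose that $\|x_i-b_i\|\le\tau_i$, where the points $b_i$ take at most $h$ values. For $Z\ge1$ and $\alpha\in(0,1]$, the queries can be divided into*

$$\exp\Big(\mathcal O\big(k\min\{Z^2,h,d\}\,\alpha^{-2}\log(2sZ/\alpha)\big)\Big)$$

*classes such that, within a class, each of the numbers $\min\{\mathrm d(x_i,Q)/\tau_i,Z\}$ varies by at most $5\alpha$.*

*Proof.* It suffices to classify single centers, because the number in question is a minimum over the $k$ centers of $Q$. For a center $c$, let $o$ be the closest of $x_1,\dots,x_s$, and write $c=o+Rv$ with $R\ge0$ and $\|v\|=1$. Let $u_i=(x_i-o)/\tau_i$ and $I=\{i:\|u_i\|\le2Z\}$. We record

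1. the point $o$,
2. how $R$ compares with each number $j\alpha\tau_i$, for $i\le s$ and $0\le j\le\lceil Z/\alpha\rceil$, and
3. a vector that approximates $(\langle u_i,v\rangle)_{i\in I}$ within $\alpha$ in each coordinate.

Suppose that $c$ and $c'=o+R'v'$ have the same record. If both are farther than $Z\tau_i$ from $x_i$, there is nothing to show for this $i$. By symmetry, assume $\|x_i-c\|\le Z\tau_i$. Then $R\le\|x_i-c\|\le Z\tau_i$, so $i\in I$ and $|R-R'|\le\alpha\tau_i$. The point $c''=o+Rv'$ is within $\alpha\tau_i$ of $c'$, and

$$\big|\|x_i-c\|^2-\|x_i-c''\|^2\big|=2R\tau_i|\langle u_i,v-v'\rangle|\le4R\alpha\tau_i .$$

Since $\|x_i-c\|\ge R$, the distances from $x_i$ to $c$ and $c''$ differ by at most $4\alpha\tau_i$. This gives the required accuracy.

The first two items take $\mathcal O(s^2Z/\alpha)$ values. For a given $o$, we can choose the third item in any of three ways.

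*Greedy approximation.* Suppose that $\|u_i\|\le r$ for all $i\in I$. Start from $\tilde v=0$. While $|\langle u_i,v-\tilde v\rangle|>\alpha$ for some $i\in I$, add $\pm\alpha u_i/r^2$ to $\tilde v$, with the sign of this inner product. Each step decreases $\|v-\tilde v\|^2$ by at least $\alpha^2/r^2$. There are thus at most $(2s+1)^{r^2/\alpha^2}$ outcomes, and we may take $r=2Z$.

*A net in $\mathbb R^d$.* Round $v$ to an $\alpha/(2Z)$-net of the unit ball with at most $(6Z/\alpha)^d$ elements.

*A combination.* Let $V$ be the span of the vectors $b_i-o$. Round the component of $v$ in $V$ to an $\alpha/(4Z)$-net with at most $(12Z/\alpha)^h$ elements. The projection of $u_i$ onto $V^\perp$ equals that of $(x_i-b_i)/\tau_i$, so its norm is at most one. The component of $v$ in $V^\perp$ can therefore be approximated greedily with $r=1$ and accuracy $\alpha/2$.

The best of the three choices gives the claimed bound. $\square$

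We now let the power vary as well.

**Lemma 8.** *Let $m\ge k/\varepsilon$, fix a sample for which $\mathcal E$ holds, and let $\beta\ge1/m$. The functions $f_{p,Q}$, for $p\in[1,P]$ and queries $Q\subset\mathbb R^d$, can be divided into $\exp(\mathcal O(k\log m+kH\beta^{-2}\log^3m))$ classes of diameter $\mathcal O(\beta)$ in the norm $(\hat{\mathbb E}f^2)^{1/2}$.*

*Proof.* We write $\tau_i,y_i,z_i,r_i$ for the quantities of Section 3.1 at $x_i$. Let $M=\lceil m^{P+3}\rceil$. The *type* of $(p,Q)$ records how each of the numbers $p$, $z_i$, $r_i$ compares with $1/\varepsilon$ and with each $j/M^2$, for $1\le j\le M^3$.

We have $\log\tau_i=\frac1p\log N+\frac1p\log q(x_i)$. Once we fix which anchors $b$ have $\mathrm d(b,Q)=0$, each comparison is thus either constant or given by the sign of an affine function of $1/p$, $(\log N)/p$ and the remaining numbers $\log\mathrm d(b,Q)$. These are at most $5k+2$ variables, so there are $m^{\mathcal O(k)}$ types.

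Fix a type and one pair of this type, whose quantities we mark with a bar. Call $i$ *active* if $\bar z_i\le1/\varepsilon$ and $\bar r_i>1/M$. Let $(p,Q)$ be any pair of the same type. If $i$ is not active, then $|f(x_i)|=\mathcal O(1/m)$ by (3) and the definition of $f$.

If $i$ is active, then $p,z_i,r_i$ are within $M^{-2}$ of $\bar p,\bar z_i,\bar r_i$, and hence $\tau_i/\bar\tau_i=\bar r_i/r_i=1\pm1/M$. As $y_i\le2m$, the number $y_i'=\mathrm d(x_i,Q)/\bar\tau_i$ is within $2m/M$ of $y_i$. The map $(y,p)\mapsto y^p$ is $\mathcal O(m^{P+1})$-Lipschitz on $[0,3m]\times[1,P]$. It follows that

$$f(x_i)=(y_i')^{\bar p}-\bar z_i^{\,\bar p}\pm\mathcal O(1/m),\qquad|y_i'-\bar z_i|\le2.\tag{8}$$

Within a type, it therefore only remains to discretize the numbers $y_i'$.

For $Z=1,2,4,\dots$, let $I_Z$ consist of the active $i$ with $Z\le1+\bar z_i<2Z$. Only levels with $Z\le2/\varepsilon$ can be non-empty, and there are at most $\ell=\lceil\log_2m\rceil+2$ of them. Since $\hat{\mathbb E}\bar z^{\bar p}\le2$, we have $|I_Z|=\mathcal O(m/Z^{\bar p})$. By (4), the points indexed by $I_Z$ lie in $\mathcal O(k/Z^{\bar p})$ clusters. By (8), $y_i'\le3Z$ on $I_Z$.

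Set $\alpha_Z=\beta Z^{1-\bar p/2}/\sqrt\ell$. For each non-empty level with $\alpha_Z\le1$, apply Lemma 7 to $I_Z$ with the units $\bar\tau_i$, truncation level $3Z$ and accuracy $\alpha_Z$. If $\alpha_Z>1$, then $y_i'$ already varies by at most $4\alpha_Z$ by (8). In the common refinement of these partitions, $f(x_i)$ varies by $\mathcal O(Z^{\bar p-1}\alpha_Z+1/m)$ for $i\in I_Z$. Each class thus has squared diameter

$$\mathcal O\Big(\frac1{m^2}+\sum_ZZ^{-\bar p}Z^{2\bar p-2}\alpha_Z^2\Big)=\mathcal O(\beta^2).$$

Level $Z$ contributes

$$\mathcal O\big(k\ell\beta^{-2}\log m\cdot\min\{Z^{\bar p},\,k/Z^2,\,dZ^{\bar p-2}\}\big)$$

to the logarithm of the number of classes. The minimum is $\mathcal O(H)$, because $Z^{\bar p}=\mathcal O(\varepsilon^{-P})$, $\min\{Z^P,k/Z^2\}\le k^{P/(P+2)}$, and $Z^{\bar p-2}=\mathcal O(\Gamma)$ by (5). Summing over the levels and accounting for the types proves the lemma. $\square$

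*Proof of Lemma 3.* Let $\mathcal F$ be the class of all $f_{p,Q}$. By Lemma 1(b), $\mathcal E$ fails with probability at most $\eta/9$. On $\mathcal E$, parts (a) and (c) of Lemma 1 give $\|f\|=\mathcal O(\sqrt\Gamma)$ for all $f\in\mathcal F$. Apply Dudley's inequality with $\beta_0$ a suitable constant multiple of $1/m$. By Lemma 8 and $\Gamma\le H\le k$, with probability at least $1-\eta/9$ over the signs,

$$W=\mathcal O\left(\sqrt{\frac{k(H\log^5m+\log(1/\eta))}m}\right).$$

Our choice of $m$ has $\log m=\mathcal O(\log C+\log(k/\varepsilon)+\log\log(3/\eta))$. By distinguishing whether $\log(3/\eta)\le k^2$ and using $H\le k$, we get

$$H(\log\log(3/\eta))^5=\mathcal O\big(H\log^5(k/\varepsilon)+\log(1/\eta)\big).$$

Hence $W^2=\mathcal O(\varepsilon^2C^{-1}\log^5C)$, and $W\le\varepsilon/4$ for large $C$.

Since $\mathbb Ef^2=\mathcal O(\Gamma)$, symmetrization applies. It shows that $\sup_f|\hat{\mathbb E}f-\mathbb Ef|>\varepsilon$ has probability at most $8\eta/9$. With probability at least $1-\eta$, this does not happen and $\mathcal E$ holds. Lemma 1(c) then gives (2) for all $p$ and $Q$. $\square$

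## B Proof of Theorem 3

We combine hard instances at different scales so that each scale dominates the cost for its own power. Instances with many scales are a familiar device for simultaneous objectives; see, e.g., [5]. The instances for a single scale are adapted from earlier work. Random sign systems are used in [6], and balancing one tested copy against many cheaply served copies is due to [12]. The comparison of opposite queries, the metric distances for $P>2$, and the Euclidean construction with projection levels follow [11].

### B.1 Combining scales

**Definition 3** (Gadget). *Let $Z\ge1$. A $(Z,h,\gamma)$-gadget consists of a base point $o$, a finite set $Y$ and a finite set $F$ of candidate centers in a metric space, such that:*

1. *$\mathrm d(y,v)\le\mathrm d(y,o)\le5$ for all $y\in Y$ and $v\in F$.*
2. *There is a set of at most $h$ points of $Y$, called the cover, that is within distance $3/Z$ of every point of $Y$.*
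3. *For every $p\in[1,P]$ and every $w:Y\to\mathbb R_{\ge0}$ with at most $|Y|/4$ non-zero values, there are non-empty sets $Q^+,Q^-\subseteq F$ of size at most $k/2$ with*

$$\sum_{y\in Y}(w(y)-1)\big(\mathrm d(y,Q^+)^p-\mathrm d(y,Q^-)^p\big)\ge\gamma|Y|.$$

We *glue* scaled copies of a gadget by identifying their base points. In the metric case, distances between different copies are measured through $o$. In the Euclidean case, $o$ is the origin and the copies lie in mutually orthogonal subspaces. In both cases, a point is at least as close to $o$ as to any point of another copy.

**Lemma 9.** *There is a constant $c_1\in(0,1]$ such that the following holds for all sufficiently large $n$. Suppose that a $(Z,h,\gamma)$-gadget satisfies $hZ^P\le k/2$, $\varepsilon\le c_1\gamma$ and $Z^P|Y|\le n^{1/4}$. Then gluing yields a data set of $n$ points for which every one-shot $\varepsilon$-coreset, with queries ranging over the glued space, has size*

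$$\Omega\left(\frac{Z^P|Y|\sqrt{\log n}}{\log(eZ)}\right).$$

*Proof.* Set $T=\lfloor Z^P\rfloor$, $\zeta=\log(eZ)$ and $\Delta=(P-1)/\zeta$, and let

$$J=\max\left\{1,\left\lfloor\sqrt{\frac{(P-1)\log n}{8P^2\zeta^2}}\right\rfloor\right\},\qquad\lambda=\frac{2JP\zeta}\Delta .$$

For $j=0,\dots,J-1$, define

$$p_j=P-\frac{\Delta j}J,\qquad R_j=e^{-\lambda j},\qquad\mu_j=\left\lceil n^{1/4}\exp\Big(\lambda Pj-\frac{\lambda\Delta j^2}{2J}\Big)\right\rceil .$$

Then $p_j\in[1,P]$. Since $\lambda P(J-1)\le\frac14\log n$, we also have $n^{1/4}\le\mu_j\le2\sqrt n$. Completing the square shows that

$$\frac{\mu_iR_i^{p_j}}{\mu_jR_j^{p_j}}\le2(eZ)^{-P(i-j)^2},\qquad\text{and hence}\qquad\sum_{i\ne j}\mu_iR_i^{p_j}\le\frac2T\,\mu_jR_j^{p_j}.\tag{9}$$

Level $j$ consists of $T$ copies of the gadget scaled by $R_j$, in which every point of $Y$ has multiplicity $\mu_j$. We glue all $JT$ copies. This gives at most $2Jn^{3/4}\le n/2$ data points, and we add copies of $o$ to reach exactly $n$.

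Suppose that a one-shot $\varepsilon$-coreset $\mathcal C$ has size at most $JT|Y|/4$. Then some copy, say on level $j$, contains at most $|Y|/4$ of its points. Let $p=p_j$, and for $y$ in this copy let $w(y)$ be the total weight at $y$ divided by $\mu_j$. Take $Q^+$ and $Q^-$ from property 3. Add to both the point $o$ and the covers of the other $T-1$ copies on level $j$. The two resulting queries have at most $k/2+Th\le k$ centers.

Points outside the chosen copy have the same cost under both queries, while points inside it are served by $Q^+$ and $Q^-$, respectively. The signed errors $\phi^p_{\mathcal C}-\phi^p_{\mathcal X}$ of the two queries thus differ by at least $\gamma|Y|\mu_jR_j^p$.

On the other hand, by (9) and $TZ^{-p}\le Z^\Delta\le e^P$, each query has true cost at most

$$\big(5^p+T(3/Z)^p+2\cdot5^p\big)|Y|\mu_jR_j^p=\mathcal O(|Y|\mu_jR_j^p).$$

The three terms account for the chosen copy, the rest of level $j$, and the other levels. The coreset property now forces $\gamma=\mathcal O(\varepsilon)$, which is a contradiction for small $c_1$. $\square$

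In both applications below, the assumption $n\ge(k/\varepsilon)^{1/c}$ with small $c$ ensures that $n$ is large and that $Z^P|Y|\le n^{1/4}$.

### B.2 General metric spaces

*Proof of Theorem 3(a).* Let $Z=1$ if $P\le2$, and $Z=\min\{c_1/(8\varepsilon),(k/2)^{1/P}\}$ otherwise. Set

$$u=\Big\lfloor\Big(\frac{c_1}{8\varepsilon Z}\Big)^2\Big\rfloor,\qquad g=\Big\lfloor\frac{\log n}{40}\Big\rfloor,\qquad s=2gu,\qquad k_0=\lfloor k/2\rfloor .$$

For small $c$, all these parameters are at least one.

*A family of sign vectors.* Call $a\in\mathbb R^s$ *deficient* if at least $s/2$ of its entries equal $-1$. Given such an $a$, choose $g$ disjoint groups of $u$ of these entries, and let $\sigma\in\{\pm1\}^s$ be uniform. By the Paley–Zygmund inequality and symmetry, each group contributes at least $\sqrt u/2$ to $\langle\sigma,a\rangle$ with probability at least $3/32$. The remaining entries contribute a non-negative amount with probability at least $1/2$. Hence the set $\{\sigma:\langle\sigma,a\rangle\ge g\sqrt u/2\}$ has density at least $22^{-g}$.

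By the bound on sign patterns, there are at most $(2^{s+1}+1)^s\le e^{2s^2}$ such sets. With positive probability, $3s^222^g$ random sign vectors meet all of them. Adding negatives, we obtain a symmetric family $\Sigma$ of size at most $6s^2n^{0.08}$ that contains, for each deficient $a$, a vector $\sigma$ with $\langle\sigma,a\rangle\ge g\sqrt u/2$.

*The gadget.* Let $Y=[k_0]\times[s]$ and $F=[k_0]\times\Sigma$. The distance from $(i,l)\in Y$ to $(i',\sigma)\in F$ is $1$ if $i=i'$ and $\sigma_l=-1$, and $1+1/Z$ otherwise. Distinct points of $Y$ are at distance $1/Z$. All remaining distances, including those to $o$, equal $2$.

This is a metric. A triangle with at most one vertex in $Y$ has all sides in $[1,2]$. A triangle with two vertices in $Y$ has one side $1/Z$ and two sides of length at least one that differ by at most $1/Z$. A triangle inside $Y$ is equilateral.

Properties 1 and 2 hold with $h=1$. If $w$ has at most $|Y|/4$ non-zero values, then $w(i,\cdot)-1$ is deficient for at least $k_0/2$ indices $i$. For each of them, put $(i,\sigma)$ into $Q^+$ and $(i,-\sigma)$ into $Q^-$, with $\sigma$ as above. For every other $i$, put one common candidate with first coordinate $i$ into both sets. Since $(1+1/Z)^p-1\ge1/Z$, property 3 holds with $\gamma=1/(8Z\sqrt u)\ge\varepsilon/c_1$.

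We have $Z^P|Y|=\Omega(\Gamma k\varepsilon^{-2}\log n)$ and $\log(eZ)=\mathcal O(\log(e\Gamma))$, so Lemma 9 gives the claimed size.

*Centers as data points.* The metric problem only allows centers in $\mathcal X$, so the candidates must be added to the data. Let $S=JT|Y|$. Replace each candidate by $S$ twins, which have the same distances to all other points and are at distance $2$ from each other. The glued space then has at most $JTk_0|\Sigma|S\le n^{1/4}$ candidates. We put each of them into the data set once, in place of a copy of $o$.

The proof of Lemma 9 still applies. A coreset of size at most $S/4$ misses a twin of every candidate, so we may choose $Q^+$ and $Q^-$ among points of weight zero. Candidates outside $Q^+\cup Q^-$ have the same cost under both queries. Those inside contribute nothing to $\phi^p_{\mathcal C}$, and they contribute the same total to $\phi^p_{\mathcal X}$ under both queries because $|Q^+|=|Q^-|$. The difference of the two errors is thus unchanged. By (9) and $\mu_i\ge n^{1/4}$, the true costs increase by at most $n^{1/4}\max_i(2R_i)^p=\mathcal O(\mu_jR_j^p)$. This is absorbed by choosing $c_1$ small enough. $\square$

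### B.3 Euclidean spaces

*Proof of Theorem 3(b).* Let $L=\lceil6\log_2(1/\varepsilon)\rceil+1$. In both gadgets below, $o$ is a vector of length $4$ orthogonal to all other points.

*Few centers.* Suppose that $k<2(L+1)$. Let $Y$ consist of orthonormal vectors $e_1,\dots,e_u$, and let $F$ consist of the points $v_\sigma=-\sum_l\sigma_le_l/(2\sqrt u)$ for $\sigma\in\{\pm1\}^u$. Then $\|e_l-v_\sigma\|^2=5/4+\sigma_l/\sqrt u$. Taking $Q^\pm=\{v_{\pm\sigma}\}$, with $\sigma_l$ the sign of $w(e_l)-1$, shows that this is a $(1,1,\Omega(1/\sqrt u))$-gadget. For a suitable $u=\Theta(\varepsilon^{-2})$, Lemma 9 gives the bound $\Omega(\varepsilon^{-2}\sqrt{\log n})$. This suffices because $k^2=\mathcal O(L^2)$.

*Many centers.* Now let $k\ge2(L+1)$ and $\kappa=c_1/(12\varepsilon L^2)$, and set

$$Z=\big\lfloor\min\{\kappa,(k/2)^{1/(P+2)}\}\big\rfloor,\qquad u=\lfloor(\kappa/Z)^2\rfloor,\qquad k_0=\Big\lfloor\frac k{2(L+1)}\Big\rfloor .$$

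For small $\varepsilon$, these are positive integers, and $2^L>u^3$. We can therefore greedily choose $u$ vectors in $\{0,1\}^L$ of which any four or fewer are linearly independent over $\mathbb F_2$. Appending to each its complement gives vectors $a_1,\dots,a_u\in\{0,1\}^{2L}$ of norm $\sqrt L$.

Let $e_j$ for $j\le Z^2$, $e_i'$ for $i\le k_0$, and $e_*$ be orthonormal vectors that are orthogonal to $\mathbb R^{2L}$. The set $Y$ consists of the points

$$y_{jis}=e_j+\frac1Z\Big(e_i'+\frac{a_s}{\sqrt L}\Big),\qquad j\le Z^2,\ i\le k_0,\ s\le u.$$

One point for each $j$ forms a cover, so property 2 holds with $h=Z^2$.

For $v\in\{0,1\}^L\times\{0\}^L$ and signs $\sigma=(\sigma_{ji\ell})$, let $Q(v,\sigma)$ consist of the at most $k/2$ centers

$$c_{i\ell}=e_i'+\frac\ell{L^{3/2}}\,v-\frac1{4ZL^2}\sum_j\sigma_{ji\ell}\,e_j+\nu_\ell\,e_*,\qquad i\le k_0,\ 0\le\ell\le L.$$

The first three terms have total squared norm less than $3$, so we can choose $\nu_\ell$ such that $\|c_{i\ell}\|^2=3+\ell^2/(ZL^2)$. Let $F$ be the union of all sets $Q(v,\sigma)$. With $\ell_s=\langle a_s,v\rangle\in\{0,\dots,L\}$, we have

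$$\|y_{jis}-c_{i'\ell}\|^2=4+\frac2{Z^2}-\frac{2\cdot\mathbf 1[i=i']}Z+\frac{(\ell-\ell_s)^2-\ell_s^2+\sigma_{ji'\ell}/2}{ZL^2}.$$

This is less than $8$, while $\|y_{jis}-o\|^2\in[17,19]$, so property 1 holds.

A change of sign alters the expression by $1/(ZL^2)$. Its minimum is therefore attained at $i'=i$ and $\ell=\ell_s$, where it lies in $[2,4.5]$. On this interval the derivative of $t\mapsto t^{p/2}$ is at least $1/5$. Hence

$$\mathrm d(y_{jis},Q(v,\sigma))^p-\mathrm d(y_{jis},Q(v,-\sigma))^p=\sigma_{ji\ell_s}\,\beta_{\ell_s},$$

where the coefficients $\beta_\ell\ge1/(5ZL^2)$ depend only on $\ell$ and $p$.

Given $w$, write $\omega_{jis}=w(y_{jis})-1$, and let $\sigma_{ji\ell}$ be the sign of $\sum_{s:\ell_s=\ell}\omega_{jis}$. For $Q^\pm=Q(v,\pm\sigma)$, the sum in property 3 equals

$$\sum_{j,i,\ell}\beta_\ell\Big|\sum_{s:\ell_s=\ell}\omega_{jis}\Big|\ \ge\ \frac1{5ZL^2}\sum_{j,i}\Big|\sum_s(-1)^{\ell_s}\omega_{jis}\Big|.$$

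For uniform $v$, the signs $(-1)^{\ell_s}$ are unbiased and four-wise independent. Each inner sum $\Xi$ on the right therefore satisfies

$$\mathbb E_v|\Xi|\ge\frac{(\mathbb E_v\Xi^2)^{3/2}}{(\mathbb E_v\Xi^4)^{1/2}}\ge\frac{\|\omega_{ji\cdot}\|_2}{\sqrt3}\ge\frac{|\{s:w(y_{jis})=0\}|}{\sqrt{3u}}.$$

At least $3|Y|/4$ weights are zero. Some $v$ thus establishes property 3 with $\gamma=1/(12ZL^2\sqrt u)\ge\varepsilon/c_1$.

Finally, $hZ^P=Z^{P+2}\le k/2$, and

$$|Y|=\Omega\Big(\frac k{\varepsilon^2L^5}\Big),\qquad Z^P=\Omega\Big(\frac{\min\{\varepsilon^{-P},k^{P/(P+2)}\}}{L^{2P}}\Big),\qquad\log(eZ)=\mathcal O(L).$$

Lemma 9 gives the claimed bound. $\square$
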